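# Joint Sensing and Communication over Gaussian Fading with Memory: Time-Sharing Is First-Order Optimal at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian fading channel of Ahmadipour, Kobayashi, Wigger, and Caire, in which the receiver knows the fading and the transmitter estimates it from noisy echoes. For i.i.d. fading at low signal-to-noise ratio (SNR), both tasks can be performed optimally at once, to first order. We show that memory destroys this property. Let the fading be any stationary Gaussian process that is not i.i.d. and has square-summable covariances. Require the transmitter to sense as well as a radar that owns a fraction $s$ of the power. As the SNR tends to zero, the best rate divided by the feedback capacity tends to $1-s$. Basic time-sharing attains this limit, so co-design has no first-order gain. At every SNR, we show that minimum distortion limits the rate to the capacity of the unfaded channel. Finally, for Gauss–Markov fading and $s<1$, we find the exact tradeoff at every SNR in the limit of slow fading. It has a single-letter form, in which sensing constrains a negative moment of the power-control policy.

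## I. Introduction

A transmitter that listens to the echo of its own signal can act as a radar while it sends data. Ahmadipour, Kobayashi, Wigger, and Caire [1], extending [2], determined the best compromise between rate and estimation error for i.i.d. channel states. With one receiver, their optimal encoder ignores the echo, and the two tasks interact only through the input distribution. Their examples show that co-design clearly beats *basic time-sharing (TS)*, which alternates between a pure radar and a pure data link. They leave states with memory open. They also suggest that memory should make the tasks easier to reconcile, because a good state estimate then helps the encoder.

Channels with memory have since been described by information-spectrum and multi-letter formulas [3]–[5], and tracking policies are studied in [6]. For Gaussian block models, [7] identifies a conflict between random and deterministic signaling, and [8] treats the noncoherent case, including low SNR. Closest in spirit is [9]. It optimizes power control for a weighted sum of communication and sensing mutual informations on a one-bit-quantized channel, with the communication state given to the transmitter. To our knowledge, none of these works evaluates the tradeoff for the Gaussian example of [1] when the fading has memory and the encoder must learn it from the echoes.

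We show that, at low SNR, the mechanism suggested in [1] works against co-design. An encoder that can predict the fading saves its energy for rare moments at which the channel is strong. Those moments are so rare that the energy spent in them is useless for estimating the rest of the state sequence. To first order, each unit of energy serves only one task, and we prove that no code avoids this choice.

On the communication side we build on known ideas: water-filling in time [10], flash signaling [11], and probing a channel through feedback before committing energy to it [12], [13]. The growth $\mathsf B\log(1/\mathsf B)$ of capacity with a known state and small power $\mathsf B$ appears in [12]. We use the capacity without a sensing constraint only as a yardstick and claim no priority for it. Our contribution is the dependence on the sensing constraint.

### A. Contributions

Throughout, the fading is stationary and Gaussian with square-summable covariances, and the encoder may use the echoes arbitrarily.

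1. Theorem 1 gives the first-order low-SNR tradeoff for every such process that is not i.i.d. It shows that basic TS is first-order optimal.
2. Theorem 2 shows that, at every power $\mathsf B$, minimum distortion limits the rate to $\frac12\log(1+\mathsf B)$.
3. Theorem 3 gives a single-letter formula at every SNR for Gauss–Markov fading in the slow limit, for distortions that exceed the minimum by a fixed factor. Corollary 1 shows that this tradeoff vanishes at high SNR and becomes a strict split of the power at low SNR.

### B. Organization

Section II states the model and treats arbitrary memory. Section III treats slow fading, and Section IV concludes. The proofs are in the appendices.

### C. Notation

Logarithms are natural, and $x^+=\max\{x,0\}$. We write $[1:n]=\{1,\dots,n\}$ and $X^n=(X_1,\dots,X_n)$. Integrals without limits are over frequencies in $[-1/2,1/2]$. The symbol $*$ denotes convolution, and $\preceq$ denotes the positive semidefinite order. The variables $S$ and $N$ are standard Gaussian.

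## II. Arbitrary State Memory

### A. System Model

As in Example 2 of [1], the receiver's output and the transmitter's echo are

$$Y_i=S_iX_i+N_i,\qquad Z_i=Y_i+N_{\mathrm{fb},i}.$$

The noise sequences are independent, i.i.d., and zero-mean Gaussian, with variances $1$ and $\sigma_{\rm fb}^2\ge0$. We set $a:=1+\sigma_{\rm fb}^2$.

The state $\{S_i\}$ is a zero-mean stationary Gaussian process, independent of the noises. Its covariances $r_j=\mathbb E[S_0S_j]$ satisfy $r_0=1$ and

$$T:=\sum_{j\in\mathbb Z}r_j^2<\infty .$$

It therefore has a spectral density $F$, with $\int F^2=T$. Its memory is measured by

$$v:=\mathrm{Var}(\tilde S_i),\qquad \tilde S_i:=\mathbb E[S_i\mid S_{i-1},S_{i-2},\dots].$$

We have $v=0$ if and only if the state is i.i.d.

A code of rate $\mathsf R$ has a uniform message $W$ with at least $e^{n\mathsf R}$ values, independent of the states and noises. It sends $X_i=\phi_i(W,Z^{i-1})$, decodes from $(Y^n,S^n)$, and forms an estimate $\hat S^n$ from $(X^n,Z^n)$.

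**Definition 1.** The tradeoff $\mathsf C(\mathsf D,\mathsf B)$ is the supremum of the rates of code sequences with vanishing error probability and

$$\varlimsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E[(S_i-\hat S_i)^2]\le\mathsf D,\qquad \varlimsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E[X_i^2]\le\mathsf B .$$

The feedback capacity without sensing is $\mathsf C_{\rm NoEst}(\mathsf B):=\mathsf C(1,\mathsf B)$.

We first describe the optimal estimator. Put $P_j:=X_j^2/a$ for $j\in[1:n]$ and $P_j:=0$ otherwise. For $q\ge0$, let $g_j(q)$ be the Fourier coefficients of $F/(1+qF)$, and let

$$d(q):=g_0(q)=\int\frac{F}{1+qF}.$$

**Lemma 1.** *Let $K$ be the covariance matrix of $S^n$. For any code, $S^n$ given $(W,Z^n)$ is Gaussian with covariance*

$$M=\big(K^{-1}+\mathrm{diag}(P_1,\dots,P_n)\big)^{-1}.$$

*The conditional mean is an optimal estimator, with distortion $\mathbb E[\mathrm{tr}\,M]/n$. For every realization, every $q\ge0$, and every $i\in[1:n]$,*

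$$M_{ii}\ \ge\ \frac{d(q)^2}{d(q)+x_i}\ \ge\ d(q)-x_i,\qquad x_i:=\sum_{j\in\mathbb Z}(P_j-q)\,g_{j-i}(q)^2, \tag{1}$$

*and $d(q)+x_i>0$.*

*Proof:* See Appendix A. ∎

Averaging (1) with $q=\mathsf B/a$ shows that no code has distortion below

$$\mathsf D_{\min}(\mathsf B):=d(\mathsf B/a).$$

Inputs of constant magnitude attain this value, by Szegő's theorem [14]. Monotone convergence gives

$$1-\mathsf D_{\min}(\mathsf B)=(1+o(1))\,T\mathsf B/a\qquad(\mathsf B\to0). \tag{2}$$

We write the distortion target as $\mathsf D=\mathsf D_{\min}(s\mathsf B)$ with $s\in[0,1]$. Thus $s$ is the fraction of the power that a stand-alone radar would need to meet the target.

### B. Baseline Scheme

The basic TS scheme of [1] alternates between two modes.

- *Sensing without communication* achieves the rate-distortion pair $(0,\mathsf D_{\min}(\mathsf B))$.
- *Communication without sensing* achieves $(\mathsf C_{\rm NoEst}(\mathsf B),1)$. Its encoder may read its own echoes, but the reported estimate is zero.

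At distortion $\mathsf D_{\min}(s\mathsf B)$, this scheme achieves the rate

$$\mathsf R_{\rm TS}(s,\mathsf B)=\left(1-\frac{1-\mathsf D_{\min}(s\mathsf B)}{1-\mathsf D_{\min}(\mathsf B)}\right)\mathsf C_{\rm NoEst}(\mathsf B).$$

By (2), as $\mathsf B\to0$,

$$\mathsf R_{\rm TS}(s,\mathsf B)=(1-s+o(1))\,\mathsf C_{\rm NoEst}(\mathsf B). \tag{3}$$

### C. Capacity-Distortion-Cost Tradeoff

We now state the main result.

**Theorem 1.** *Assume $T<\infty$ and $v>0$. For every $s\in[0,1]$, as $\mathsf B\to0$,*

$$\mathsf C(\mathsf D_{\min}(s\mathsf B),\mathsf B)=\big(v(1-s)+o(1)\big)\,\mathsf B\log\log\frac1{\mathsf B}.$$

*In particular,*

$$\frac{\mathsf C(\mathsf D_{\min}(s\mathsf B),\mathsf B)}{\mathsf C_{\rm NoEst}(\mathsf B)}\to1-s,$$

*and for $s<1$ the ratio of $\mathsf C(\mathsf D_{\min}(s\mathsf B),\mathsf B)$ to $\mathsf R_{\rm TS}(s,\mathsf B)$ tends to one.*

*Proof:* See Appendix D. ∎

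The converse rests on the following property of the encoder's prediction $\bar S_i:=\mathbb E[S_i\mid W,Z^{i-1}]$.

**Lemma 2.** *Assume $v>0$, and let $\bar P:=\frac1n\sum_j\mathbb E[P_j]$. For every code and every $\lambda\ge2v\log8$,*

$$\frac1n\sum_{i=1}^n\Pr(\bar S_i^2>\lambda)\le\frac{4T}{v^2}\,\lambda e^{-\lambda/(2v)}\,\bar P .$$

*Proof:* See Appendix C. ∎

The factor $\bar P$ is essential: finding a strong state costs energy, however the search is organized. The lemma is used twice. At a large threshold, it limits the rate gained per unit of energy. At a fixed threshold, it shows that the useful transmissions cover too little time to help the estimator.

At minimum distortion there is a bound for every SNR.

**Theorem 2.** *If $T<\infty$, then for every $\mathsf B>0$,*

$$\mathsf C(\mathsf D_{\min}(\mathsf B),\mathsf B)\le\tfrac12\log(1+\mathsf B).$$

*Proof:* See Appendix E. ∎

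The reason is spectral. Optimal sensing forbids the transmit power to fluctuate at exactly those frequencies at which $S_i^2$ fluctuates.

### D. Examples

*1) Example 1: I.i.d. Fading.* Here $\mathsf C_{\rm NoEst}(\mathsf B)\le\mathsf B/2$. Antipodal inputs achieve minimum distortion and rate $(1-o(1))\mathsf B/2$ as $\mathsf B\to0$ [11]. Hence

$$\frac{\mathsf C(\mathsf D_{\min}(s\mathsf B),\mathsf B)}{\mathsf C_{\rm NoEst}(\mathsf B)}\to1\qquad\text{for every }s\in[0,1].$$

For $s<1$, co-design beats basic TS by the factor $1/(1-s)$.

*2) Example 2: Gauss–Markov Fading.* Let $r_j=e^{-\theta|j|}$ with $0<\theta<\infty$. Then $T=\coth\theta$ and $v=e^{-2\theta}$. Theorem 1 applies however weak the correlation is, and the factor $1/(1-s)$ of Example 1 becomes one. The normalized rate-distortion region changes from a square to a triangle. Antipodal inputs and Theorem 2 show that the rate at minimum distortion is still $(1+o(1))\mathsf B/2$.

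**Remark 1.** Memory does not reduce performance in absolute terms, because the schemes of [1] remain available. It improves both single-task optima, and Theorem 1 says that the improved optima cannot be approached together.

## III. Slowly Varying States

The double logarithm in Theorem 1 grows very slowly. We next show that slow fading produces the same conflict at finite SNR. Consider Example 2, and write $\mathsf C_\theta$ for its tradeoff. Here $F(f)=\sinh\theta/(\cosh\theta-\cos2\pi f)$, which gives

$$d(q)=(1+2q\coth\theta+q^2)^{-1/2},\qquad g_j(q)=d(q)\,e^{-\vartheta(q)|j|}, \tag{4}$$

where $\cosh\vartheta(q)=\cosh\theta+q\sinh\theta$.

### A. Capacity-Distortion-Cost Tradeoff

**Definition 2.** For $0\le b\le\mathsf B$, let

$$\Gamma(b,\mathsf B):=\sup_p\ \tfrac12\,\mathbb E\big[\log(1+S^2p(S))\big].$$

The supremum is over measurable functions $p\ge0$ with

$$\mathbb E[p(S)]\le\mathsf B,\qquad \mathbb E\big[p(S)^{-1/2}\big]\le b^{-1/2}.$$

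The second constraint is absent when $b=0$.

The function $\Gamma(b,\cdot)$ is finite and concave, and hence continuous on $(b,\infty)$.

**Theorem 3.** *For Gauss–Markov fading, every $\mathsf B>0$, and every $s\in[0,1)$,*

$$\lim_{\theta\to0}\mathsf C_\theta(\mathsf D_{\min}(s\mathsf B),\mathsf B)=\Gamma(s\mathsf B,\mathsf B).$$

*Proof:* See Appendix F. ∎

In [1], sensing is a linear cost on the input distribution. In Theorem 3 it is a convex constraint on the dependence of the power on the state. The value $\Gamma(0,\mathsf B)$ is the water-filling capacity. Water-filling is silent during deep fades, and the sensing constraint forbids this silence for every $s>0$.

### B. Extreme Regimes

**Corollary 1.** *The limit in Theorem 3 has the following properties.*

1. *As $s\uparrow1$, $\Gamma(s\mathsf B,\mathsf B)\to\frac12\mathbb E[\log(1+\mathsf BS^2)]$.*
2. *As $\mathsf B\to\infty$, $\Gamma(0,\mathsf B)-\Gamma(s\mathsf B,\mathsf B)\to0$ uniformly in $s\in[0,1]$.*
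3. *As $\mathsf B\to0$, $\Gamma(s\mathsf B,\mathsf B)=(1-s+o(1))\,\mathsf B\log(1/\mathsf B)$ for every $s\in[0,1]$.*

*Proof:* See Appendix G. ∎

By the first property, near-optimal sensing forfeits the whole rate gain that the echo provides. The second confirms the expectation of [1] for slow fading at high SNR. By the third, the link at low SNR performs, to first order, as if the radar's power had been removed from its budget.

## IV. Conclusion

For stationary Gaussian fading with square-summable covariances, any memory removes the first-order advantage of co-design over basic TS at low SNR. For slow Gauss–Markov fading, we obtained the limiting tradeoff at every SNR for $s<1$. The exact tradeoff at a fixed SNR and a fixed nonzero correlation remains open. So does the case of covariances that are not square-summable.

## Appendix A: Proof of Lemma 1

The matrix $K$ is positive definite because $F$ is a nonzero density. Given $(W,Z^n)$, the inputs are fixed, and the likelihood of $s^n$ is proportional to

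$$\prod_i\exp\big(-(Z_i-s_iX_i)^2/(2a)\big).$$

This gives the Gaussian posterior. Its mean depends only on $(X^n,Z^n)$, so it is an admissible estimator.

Inequality (1) is a Gaussian form of the Bayesian Cramér–Rao bound [15]. Let $\Xi$ be the output at time $i$ of the filter $1/(1+qF)$ applied to the state. Then $\mathrm{Cov}(S_j,\Xi)=g_{j-i}(q)$ and

$$\mathrm{Var}(\Xi)=\int\frac F{(1+qF)^2}=d(q)-q\sum_jg_j(q)^2>0 .$$

Let $y:=(g_{j-i}(q))_{j\in[1:n]}$. We have $y^{\mathsf T}K^{-1}y=\mathrm{Var}(\mathbb E[\Xi\mid S^n])\le\mathrm{Var}(\Xi)$. Therefore

$$0<y^{\mathsf T}M^{-1}y\le d(q)+x_i .$$

The Cauchy–Schwarz inequality gives $d(q)^2=y_i^2\le M_{ii}\,y^{\mathsf T}M^{-1}y$, which is the first inequality in (1). The second follows from

$$\frac{d^2}{d+x}=d-x+\frac{x^2}{d+x}. \tag{5}$$

## Appendix B: Two Coding Facts

*1) Converse.* Fano's inequality gives $n\mathsf R\le h(Y^n|S^n)-h(Y^n|W,S^n)+o(n)$. Given $(W,S^n,Y^{i-1},Z^{i-1})$, the only randomness in $Y_i$ is $N_i$. Thus $h(Y^n|W,S^n)\ge nh(N)$, and

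$$\mathsf R\le\frac1n\sum_i\big[h(Y_i|S^n)-h(N)\big]+o(1). \tag{6}$$

The Gaussian maximum-entropy bound then gives

$$\mathsf R\le\frac1{2n}\sum_i\mathbb E\Big[\log\big(1+S_i^2\,\mathbb E[X_i^2|S^n]\big)\Big]+o(1). \tag{7}$$

*2) Achievability.* A *block rule* of length $m$ maps a finite-valued data symbol $U$ and the block's own past echoes to inputs. It estimates $S^m$ from $(X^m,Z^m)$. If its expected power and distortion per symbol are at most $\mathsf B$ and $\mathsf D$, then

$$\mathsf C(\mathsf D,\mathsf B)\ge\tfrac1m I(U;Y^m,S^m). \tag{8}$$

To prove this, draw codewords i.i.d. from $P_U$ and apply the rule in each block. Let $O_k$ collect the outputs and states of block $k$. Decode by thresholding

$$\sum_k\log\frac{dP_{O|U=U_k}}{dP_O}(O_k).$$

The state is mixing because it is Gaussian with $r_j\to0$. The pairs $(U_k,O_k)$ are thus stationary and ergodic, and the normalized sum for the true codeword converges to $I(U;O)$. For an independent codeword, the exponential of the sum has mean at most one. Markov's inequality and the union bound give vanishing error probability below rate $I(U;O)$ per block.

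By stationarity, the expected power and distortion of a codeword are additive over its symbols. Replace each codeword that exceeds either budget by more than $\delta$ with one that does not. By the law of large numbers, this affects a vanishing fraction of the messages. Select a good codebook and let $\delta\to0$ along a diagonal sequence.

## Appendix C: Proof of Lemma 2

We use a change of measure, as in lower bounds for sequential sampling [16]. Fix $i$, and put $t:=\sqrt\lambda$ and $\mathcal A:=\{\bar S_i>t\}$. Write $\mathbb P$ for the true law.

The innovation $S_i-\tilde S_i$ is independent of $(W,Z^{i-1})$. Given these variables, $\tilde S_i$ is therefore Gaussian with mean $\bar S_i$. Hence

$$\mathbb P(\mathcal A)\le2\,\mathbb P(\mathcal A,\ \tilde S_i>t).$$

Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=\exp(t\tilde S_i/v-t^2/(2v))$. This ratio is at least $e^{\lambda/(2v)}$ on $\{\tilde S_i>t\}$, so

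$$\mathbb P(\mathcal A)\le2e^{-\lambda/(2v)}\,\mathbb Q(\mathcal A). \tag{9}$$

Under $\mathbb Q$, each $S_j$ with $j<i$ has its mean shifted by $tr_{i-j}/v$. The covariances, the message, and the noises are unchanged. Thus $(W,Z^{i-1})$ has the same law under $\mathbb Q$ as in an experiment with the original states and with $tr_{i-j}X_j/v$ added to echo $j$.

Apply the chain rule for divergence conditionally on the message and the states, and then data processing. The two laws of $(W,Z^{i-1})$ satisfy

$$D(\mathbb P\|\mathbb Q)\le\frac\lambda{2v^2}\,\Sigma_i,\qquad \Sigma_i:=\sum_{1\le j<i}r_{i-j}^2\,\mathbb E[P_j].$$

The expectation in $\Sigma_i$ is under the true law $\mathbb P$.

The squared $L^2$ distance between the square roots of two densities is at most their divergence. Hence $(\sqrt{\mathbb Q(\mathcal A)}-\sqrt{\mathbb P(\mathcal A)})^2\le D(\mathbb P\|\mathbb Q)$, and

$$\mathbb Q(\mathcal A)\le2\,\mathbb P(\mathcal A)+\lambda\Sigma_i/v^2 .$$

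Insert this in (9) and use $e^{-\lambda/(2v)}\le1/8$. We obtain

$$\mathbb P(\mathcal A)\le4v^{-2}\lambda e^{-\lambda/(2v)}\Sigma_i .$$

The same argument applies to $\{\bar S_i<-t\}$. The bound $\sum_i\Sigma_i\le nT\bar P/2$ completes the proof.

## Appendix D: Proof of Theorem 1

Put $L:=\log(1/\mathsf B)$ and fix $\delta\in(0,1)$.

### 1) Converse

Choose $w$ so that $\sum_{|j|>w}r_j^2\le\delta T$. Then choose $\ell\ge2v\log8$ so that

$$4(2w+1)v^{-2}\,\ell e^{-\ell/(2v)}\le\delta .$$

Neither number depends on $\mathsf B$. Fix a small $\mathsf B$ and an admissible sequence of codes, and let $Q$ be uniform on $[1:n]$. Unless stated otherwise, $o(1)$ in this part refers to $n\to\infty$.

*Step 1: Sensing limits the energy spent on strong predictions.* Call $j\in[1:n]$ a *burst* if $\bar S_j^2>\ell$. Call $i$ *exposed* if it lies within distance $w$ of a burst. By Lemma 2 and the union bound, the expected fraction of exposed indices is at most $\delta T\bar P$.

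For an exposed index we use $1-M_{ii}\le1$. For every other index, (1) with $q=0$ gives

$$1-M_{ii}\le\sum_{j\text{ not a burst}}P_j\,r_{j-i}^2+\sum_{j:\,|j-i|>w}P_j\,r_{j-i}^2 .$$

Let $\bar P_{\rm b}:=\mathbb E[P_Q\mathbb 1\{\bar S_Q^2>\ell\}]$. Averaging over $i$ yields

$$1-\mathsf D_{\min}(s\mathsf B)\le\delta T\bar P+T(\bar P-\bar P_{\rm b})+\delta T\bar P+o(1).$$

By (2), the left side is at least $(s-\delta)T\mathsf B/a$ for small $\mathsf B$. Since $\bar P\le\mathsf B/a+o(1)$,

$$\mathbb E\big[X_Q^2\,\mathbb 1\{\bar S_Q^2>\ell\}\big]\le(1-s+3\delta)\,\mathsf B+o(1). \tag{10}$$

*Step 2: Very strong predictions carry little information.* Put

$$\lambda:=2v(1+\delta)\log L,\qquad J:=\mathbb 1\{\bar S_Q^2>\lambda\},\qquad\varepsilon:=\Pr(J=1).$$

Lemma 2 gives $\varepsilon\le\mathsf B/L$ for small $\mathsf B$ and large $n$. From (6),

$$\mathsf R\le h(Y_Q)-h(N)+o(1)\le H(J)+h(Y_Q|J)-h(N)+o(1).$$

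We bound three contributions.

- The entropy $H(J)$ is at most $\varepsilon\log(e/\varepsilon)$.
- If $\varepsilon>0$, the Cauchy–Schwarz inequality gives $\mathbb E[|Y_Q|\mid J=1]\le2/\varepsilon$, because $\mathbb E[X_Q^2]\le1$. The Laplace maximum-entropy bound gives $h(Y_Q|J=1)\le\log(4e/\varepsilon)$. Since $h(N)>\log4$, this event contributes at most $\varepsilon\log(e/\varepsilon)$.
- By the Gaussian maximum-entropy bound and $\log(1+x)\le x$, the event $J=0$ contributes at most $\frac12\mathbb E[S_Q^2X_Q^2\mathbb 1\{J=0\}]$.

The first two contributions total at most $4\mathsf B$.

*Step 3: Combining the bounds.* Given $(W,Z^{i-1})$, the input $X_i$ is fixed and $S_i$ has second moment at most $1+\bar S_i^2$. Hence

$$\mathbb E[S_Q^2X_Q^2\mathbb 1\{J=0\}]\le(1+\ell)\,\mathbb E[X_Q^2]+\lambda\,\mathbb E\big[X_Q^2\mathbb 1\{\bar S_Q^2>\ell\}\big].$$

Using (10) and letting $n\to\infty$, we obtain

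$$\mathsf R\le v(1+\delta)(1-s+3\delta)\,\mathsf B\log L+\Big(4+\frac{1+\ell}2\Big)\mathsf B .$$

Divide by $\mathsf B\log L$, let $\mathsf B\to0$, and then let $\delta\to0$.

### 2) Achievability

By (3), it suffices to treat $s=0$. In this part, $o(1)$ refers to $\mathsf B\to0$.

Suppose that $m$ pilots of power $A$ are sent, and let $\check S$ be the conditional mean of $S_{m+1}$ given their echoes. Its variance $v'$ tends to $v$ as $A\to\infty$ and then $m\to\infty$. Fix $m$ and $A$ with $v'>0$.

Define $\lambda$ by

$$\beta:=\Pr(\check S^2>\lambda)=L^{-(1-\delta)},$$

so that $\lambda=(2+o(1))v'(1-\delta)\log L$. Put

$$E:=\frac{2(1+\delta)^3L}\lambda,\qquad t:=\sqrt{2(1+\delta)L},\qquad\epsilon:=\frac{(m+1)\mathsf B}{mA+\beta E}.$$

Consider the following block rule of length $m+1$, with $U\sim\mathrm{Bernoulli}(\epsilon)$.

- If $U=0$, remain silent.
- If $U=1$, send the pilots. Then send $\sqrt E$ if $\check S^2>\lambda$, and zero otherwise.

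The average power is $\mathsf B$. Since $\beta E\to\infty$, we have $\epsilon\beta=(1+o(1))(m+1)\mathsf B/E$.

Let $O:=\mathbb 1\{|Y_{m+1}|>t\}$. When the last input is $\sqrt E$, the output is $\sqrt E\,\check S$ plus a Gaussian variable that is independent of $\check S$. The first term has magnitude at least $(1+\delta)t$. The second has variance at most $E+1=o(t^2)$. Therefore

$$\Pr(U=1,O=1)\ge(1-o(1))\,\epsilon\beta,$$

whereas

$$\Pr(U=0,O=1)\le e^{-t^2/2}=\mathsf B^{1+\delta}=o(\epsilon\beta).$$

Thus $\Pr(U=1|O=1)\to1$. Since $\log(1/\epsilon)\ge L-O(1)$,

$$I(U;O)\ge\Pr(O=1)\,D(P_{U|O=1}\|P_U)\ge(1-o(1))\,\epsilon\beta L .$$

By (8),

$$\mathsf C_{\rm NoEst}(\mathsf B)\ge(1-o(1))\frac{\mathsf BL}E=(1-o(1))\frac{1-\delta}{(1+\delta)^3}\,v'\,\mathsf B\log L .$$

Let $\delta\to0$ and $v'\to v$.

## Appendix E: Proof of Theorem 2

Put $\rho:=\mathsf B/a$, $d:=d(\rho)$, $k_j:=g_j(\rho)^2$, and $\kappa:=\sum_jk_j$. In (1) with $q=\rho$ we have $x_i=(k*P)_i-\rho\kappa$. Unless indicated otherwise, sums over $i$ are over $[1:n]$.

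*Step 1: The filtered power is nearly constant.* The power constraint gives $\sum_i\mathbb E[x_i]\le o(n)$. The distortion constraint, (1), and (5) then give

$$\sum_i\mathbb E\Big[\frac{x_i^2}{d+x_i}\Big]=o(n).$$

Since $\sum_i\mathbb E[d+x_i]=O(n)$, the Cauchy–Schwarz inequality yields $\sum_i\mathbb E|x_i|=o(n)$.

Put $A:=\rho\kappa/k_0$. From $k_0P_i\le\rho\kappa+x_i$ we obtain

$$\sum_i\mathbb E[(P_i-A)^+]=o(n). \tag{11}$$

Let $u_i:=\min\{P_i,A\}-\rho$ on $[1:n]$ and $u_i:=0$ elsewhere, so that $|u_i|\le A$. Because $k$ is summable,

$$\sum_{i\in[1:n]}\sum_{j\notin[1:n]}k_{j-i}=o(n).$$

Together with (11), this gives $\sum_i\mathbb E|(k*u)_i|=o(n)$. The sequence $k*u$ is bounded. Using the Cauchy–Schwarz inequality inside $[1:n]$ and the preceding display outside it, we conclude that

$$\sum_{i\in\mathbb Z}\big(\mathbb E[(k*u)_i^2]\big)^{1/2}=o(n). \tag{12}$$

*Step 2: The power is uncorrelated with the fading gain.* The process $\zeta_i:=S_i^2-1$ has spectral density $2F*F$. The transfer function $\hat k$ of $k$ is the self-convolution of $F/(1+\rho F)$. It is therefore positive wherever $F*F$ is.

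Fix $\delta>0$. Let $\psi$ be obtained from $\zeta$ by the bounded filter $\mathbb 1\{\hat k>\eta\}/\hat k$. For small enough $\eta$,

$$\mathbb E[(\zeta_i-(k*\psi)_i)^2]\le\delta^2 .$$

Since $k$ is symmetric, (12) gives

$$\sum_i\mathbb E[u_i\zeta_i]\le nA\delta+\sum_{i\in\mathbb Z}\mathbb E[(k*u)_i\,\psi_i]\le nA\delta+o(n).$$

As $\delta$ is arbitrary and $\mathbb E[\zeta_i]=0$,

$$\frac1n\sum_i\mathbb E\big[S_i^2\min\{P_i,A\}\big]\le\rho+o(1). \tag{13}$$

*Step 3: The rate.* In (7), write $X_i^2=a\min\{P_i,A\}+a(P_i-A)^+$ and use

$$\log(1+x+y)\le\log(1+x)+\sqrt y .$$

By Jensen's inequality and (13), the first terms contribute at most $\frac12\log(1+\mathsf B)+o(1)$. By the Cauchy–Schwarz inequality and (11), the square-root terms contribute $o(1)$.

## Appendix F: Proof of Theorem 3

Put $m:=\lceil\theta^{-3/4}\rceil$. Within $m$ consecutive symbols, $\mathbb E[(S_i-S_j)^2]\le2m\theta\to0$. By (4), for every $\epsilon>0$,

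$$\sqrt{\frac2{a\theta}}\ \mathsf D_{\min}(x)\to x^{-1/2}\quad\text{uniformly for }x\ge\epsilon . \tag{14}$$

The convergence is uniform because the functions are positive and decreasing, and their limit is continuous and vanishes at infinity.

### 1) Converse

Here $o(1)$ refers to $n\to\infty$ followed by $\theta\to0$. Fix $\epsilon>0$ and put $w:=\lceil\theta^{-2/3}\rceil$, so that $w/m\to0$. Pad the code with zeros until $m$ divides $n$, and cut $[1:n]$ into windows of length $m$.

For a window $\mathcal J$, let $S_{\mathcal J}$ be its first state, and let

$$\Pi_{\mathcal J}:=\epsilon+\frac1{m-2w}\sum_{j\in\mathcal J}X_j^2 .$$

Draw $\mathcal J$ uniformly. Then $S_{\mathcal J}$ is standard Gaussian. Define $p(S_{\mathcal J}):=\mathbb E[\Pi_{\mathcal J}\mid S_{\mathcal J}]$. We have $p\ge\epsilon$ and $\mathbb E[p(S)]\le\mathsf B+\epsilon+o(1)$.

*Rate.* For $i\in\mathcal J$ and $x\ge0$,

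$$\tfrac12\log(1+S_i^2x)\le\tfrac12\log(1+S_{\mathcal J}^2x)+|S_i-S_{\mathcal J}|\sqrt x .$$

Insert this in (7). The Jensen and Cauchy–Schwarz inequalities give

$$\mathsf R\le\tfrac12\,\mathbb E[\log(1+S^2p(S))]+\sqrt{2m\theta\mathsf B}+o(1). \tag{15}$$

*Distortion.* Suppose $s>0$. Inequality (1) holds for every realization, so $q$ may depend on the inputs. In window $\mathcal J$, apply it with $q=\Pi_{\mathcal J}/a$ to the $m-2w$ central indices. For the other indices use $M_{ii}\ge0$.

Sum over the central indices. The terms with $j\in\mathcal J$ subtract at most

$$\sum_lg_l(q)^2\sum_{j\in\mathcal J}P_j\le(m-2w)\,q\sum_lg_l(q)^2,$$

and the right side is exactly what the terms in $q$ add. The terms with $j\notin\mathcal J$ have $|j-i|>w$. Since $d\le1$ and $\vartheta$ is increasing, (4) gives

$$\mathrm{tr}\,M\ge(m-2w)\sum_{\mathcal J}\mathsf D_{\min}(\Pi_{\mathcal J})-\omega\sum_jP_j,\qquad\omega:=\sum_{|l|>w}e^{-2\vartheta(\epsilon/a)|l|}.$$

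We have $\vartheta(\epsilon/a)\sim\sqrt{2\epsilon\theta/a}$, so $\omega=o(\sqrt\theta)$. The function $\mathsf D_{\min}$ is convex. Jensen's inequality given $S_{\mathcal J}$, the distortion constraint, and (14) yield

$$\mathbb E[p(S)^{-1/2}]\le(s\mathsf B)^{-1/2}+o(1).$$

Thus $(1+\epsilon)p$ is eventually feasible for $\Gamma(s\mathsf B,(1+\epsilon)(\mathsf B+2\epsilon))$. This also holds for $s=0$. Combine it with (15) and let $\epsilon\to0$.

### 2) Achievability

*Choice of policy.* By continuity, we may start from a nearly optimal policy for $\Gamma(s\mathsf B,\mathsf B')$ with $s\mathsf B<\mathsf B'<\mathsf B$. Add a small constant, truncate, and approximate in $L^1$. This gives a nearly optimal step function $p$ with finitely many jumps and values in some interval $[\epsilon,A]$, $\epsilon>0$, that satisfies both constraints strictly.

*Choice of constellation.* Let $U$ be the normalized sum of an odd number $k$ of independent fair signs. Then $\mathbb E[U^2]=1$ and $U^2\ge1/k$. Put $\iota(x):=I(U;\sqrt xU+N)$. By the central limit theorem, lower semicontinuity of mutual information, and Fatou's lemma, we can fix $k$ so that $\mathbb E[\iota(S^2p(S))]$ is arbitrarily close to $\frac12\mathbb E[\log(1+S^2p(S))]$.

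*Block rule.* Send $t:=\lceil\theta^{-1/4}\rceil$ pilots $\sqrt A$, and form

$$\check S:=\frac1{t\sqrt A}\sum_{i\le t}Z_i,\qquad\Pi:=p(\check S).$$

For $t<i\le m$, send $X_i=\sqrt\Pi\,U_i$ with i.i.d. data symbols $U_i$. Estimate the block's states by their conditional mean.

*Power and rate.* We have $\check S-S_i\to0$ in $L^2$, uniformly for $i\le m$. Hence $\Pr(\Pi\ne p(S_i))\to0$ uniformly, and the power constraint holds for small $\theta$. Revealing $\Pi$ to the receiver adds at most $H(\Pi)=O(1)$ nats per block. By (8), the rate is at least

$$\frac1m\Big(\sum_{i>t}\mathbb E[\iota(S_i^2\Pi)]-H(\Pi)\Big)\to\mathbb E[\iota(S^2p(S))].$$

*Distortion.* Condition on $q:=\Pi/a$, which is independent of the data. Let $\mathcal L$ be the Laplacian of the path on $m$ vertices. The matrix $2\sinh\theta\cdot K^{-1}$ is tridiagonal, with off-diagonal entries $-1$ and diagonal entries $e^\theta,2\cosh\theta,\dots,2\cosh\theta,e^\theta$. Hence $K^{-1}\succeq\mathcal L/(2\sinh\theta)$. Put

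$$G:=\Big(\frac{\mathcal L}{2\sinh\theta}+qI\Big)^{-1}.$$

The eigenvalues of $\mathcal L$ are $2-2\cos(\pi l/m)$ for $0\le l<m$. Its cosine eigenvectors have squared entries at most $2/m$. Comparing the sum over $l\ge1$ with an integral gives

$$\frac{\mathrm{tr}\,G}m\le\frac1{mq}+\sqrt{\frac{\sinh\theta}{2q}}=(1+o(1))\sqrt{\frac\theta{2q}},\qquad G_{ii}\le\frac{2\,\mathrm{tr}\,G}m .$$

Let $V$ be diagonal, with entries $0$ at the pilots and $U_i^2-1$ elsewhere. Then

$$M\preceq M':=(G^{-1}+qV)^{-1}\preceq kG,$$

and the resolvent identity reads

$$M'=G-qGVG+q^2GVM'VG .$$

The entries of $V$ are independent and centered, and $G^2\preceq G/q$. Therefore

$$\mathbb E[\mathrm{tr}\,M\mid q]\le\mathrm{tr}\,G+kq^2\,\mathrm{Var}(U^2)\sum_iG_{ii}(G^2)_{ii}\le(1+o(1))\,\mathrm{tr}\,G .$$

The distortion is thus at most $(1+o(1))\sqrt{a\theta/2}\ \mathbb E[p(S)^{-1/2}]$. By (14) and the strict constraint on $p$, this is below $\mathsf D_{\min}(s\mathsf B)$ for small $\theta$.

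## Appendix G: Proof of Corollary 1

The constant policy $p=\mathsf B$ is always feasible.

*1)* For a feasible policy, put $y:=p(S)/\mathsf B$. Then

$$\mathbb E[y+2y^{-1/2}-3]\le2(s^{-1/2}-1).$$

The integrand is nonnegative and convex, vanishes only at $y=1$, and grows linearly. Hence $\mathbb E|p(S)-\mathsf B|\to0$ as $s\uparrow1$, uniformly over feasible policies. The claim follows from

$$\log(1+S^2p)\le\log(1+S^2\mathsf B)+|S|\sqrt{|p-\mathsf B|}$$

and the Cauchy–Schwarz inequality.

*2)* Maximizing $\log(1+S^2p)-p/\mathsf B$ pointwise over $p\ge0$ gives

$$2\Gamma(0,\mathsf B)\le\mathbb E[\log(1+\mathsf BS^2)]+\mathbb E\big[\min\{1,1/(\mathsf BS^2)\}\big].$$

The last term tends to zero as $\mathsf B\to\infty$.

*3)* Let $L:=\log(1/\mathsf B)$. For the lower bound, define $\lambda$ by $\Pr(S^2>\lambda)=\mathsf BL^2$, so that $\lambda\sim2L$. The policy

$$p(S)=s\mathsf B+(1-s)L^{-2}\,\mathbb 1\{S^2>\lambda\}$$

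is feasible. Its rate is at least $\frac12\mathsf BL^2\log(1+(1-s)\lambda/L^2)=(1-s+o(1))\mathsf BL$.

For the upper bound, fix $\ell$ and let $\mathcal G:=\{S^2\le\ell\}$. Hölder's inequality and the sensing constraint give

$$\mathbb E[p(S)\mathbb 1_{\mathcal G}]\ge\Pr(\mathcal G)^3\,s\mathsf B .$$

Moreover,

$$\log(1+S^2p)\le\min\{S^2,2L\}\,p+\frac{(S^2-2L)^+}{2L}.$$

Since $\Pr(S^2>x)\le e^{-x/2}$, the last term has mean at most $\mathsf B/L$. Therefore

$$2\Gamma(s\mathsf B,\mathsf B)\le\ell\,\mathsf B+2L\,\mathsf B\big(1-s\Pr(\mathcal G)^3\big)+\mathsf B/L .$$

Divide by $2\mathsf BL$, let $\mathsf B\to0$, and then let $\ell\to\infty$.
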